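\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newcommand{\sg}[1]{\lfloor #1\rceil}
\newcommand{\diag}{{\rm diag}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}
\title{Exact Gain Condition for the Distributed Finite-time Differentiator Over Directed Graphs With a Given Spectral Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which gains make the super-twisting {\em distributed finite-time differentiator} (DFD) of Chen, Du and Li converge on all fixed directed graphs with a given spectral bound. Suppose that the unknown part of each follower's acceleration relative to the leader is bounded by $\ell>0$ and is otherwise arbitrary. Then the DFD converges on every graph whose pinned Laplacian has its spectrum in ${\rm Re}\,s\ge\lambda_0>0$ if and only if $k_2>\ell$ and $k_1^2\lambda_0\ge2(k_2+\ell)$. Strong connectivity is not needed, and on some graphs the required $k_1$ is smaller than the original one by a factor exponential in the number of agents. Necessity is proved by constructing periodic errors on long directed rings. For every differentiation order, with the other gains taken from a convergent centralized differentiator, the threshold of the coupling gain is shown to be a positive constant times $1/\lambda_0$. The exact condition also carries over to the associated consensus controller.
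\end{abstract}

\section{Introduction}

An exact differentiator recovers the derivatives of a measured signal in a finite time, given a bound on a higher derivative. Levant constructed such differentiators of first order in \cite{Levant98} and of arbitrary order in \cite{Levant03}. Smooth Lyapunov functions for them were given in \cite{CM}. For the first-order, or super-twisting, differentiator with second derivative bounded by $\ell$, Seeber and Horn proved that $k_2>\ell$ and $k_1^2>k_2+\ell$ suffice \cite{SH17}, and then obtained a necessary and sufficient criterion \cite{SH18}.

In multi-agent systems (MAS), only a few agents may have access to the signal. Chen, Du and Li \cite{CDL} introduced the distributed finite-time differentiator (DFD) for this situation and gave a sufficient gain condition for strongly connected graphs. Together with Yu, they extended it to arbitrary order \cite{CDLY}. In both proofs the graph enters through the least eigenvalue of a weighted symmetrization of the pinned Laplacian, which can be exponentially small in the number of agents. For undirected graphs, Aldana-L\'opez et al. \cite{AGUH} treated arbitrary order, noise and sampling. Recently, Aldana-L\'opez \cite{AHC} developed a general Lyapunov framework, applied it to undirected graphs, and proposed gains by numerical optimization. The gain conditions in these works are sufficient ones. We know of no matching necessary condition for networks.

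This paper makes three contributions. Throughout, the graph is fixed, measurements are noise-free, and $\lambda(H)$ is the least real part of an eigenvalue of the pinned Laplacian $H$.
Firstly, the DFD is shown to converge on any graph rooted at the leader when $k_2>\ell$ and $k_1^2\lambda(H)\ge2(k_2+\ell)$, where $\ell>0$ bounds the unknown relative accelerations. This weakens both the graph assumption and the gain condition of \cite[Theorem 1]{CDL}.
Secondly, when the relative accelerations may vary independently within this bound, the condition is shown to be exact over all graphs with a given lower bound on $\lambda(H)$. In particular, Levant's standard tuning can fail even when every agent measures the leader directly.
Thirdly, at every order, a convergent centralized tuning is extended to all these graphs by one coupling gain, whose threshold is inversely proportional to the spectral bound. The constant of proportionality is computed only at first order.

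Notations: (1) $\sg{x}^a=|x|^a{\rm sgn}(x)$ for $a>0$. Also $\sg{x}^0={\rm sgn}(x)$ for $x\ne0$, and $\sg{0}^0=[-1,1]$. These maps and all vector inequalities act componentwise.
(2) $\lambda(M)$ is the least real part of an eigenvalue of $M$.
(3) ${\bf 1}$ is the vector of ones, $\|\cdot\|_\infty$ is the supremum norm, and $\mathrm{i}$ is the imaginary unit.

\section{Necessary preparation}

\subsection{Graph theory}

There are $n$ followers. The weight $a_{ij}\ge0$, $i\ne j$, is positive when follower $i$ receives information from follower $j$. The weight $b_i\ge0$ is positive when it receives information from the leader. The pinned Laplacian $H=L+\diag(b_i)$ is given by
$$(H{\bf e})_i=\sum_{j\ne i}a_{ij}(e_i-e_j)+b_ie_i.$$
The graph is {\em rooted} if every follower can be reached from the leader along a directed path. It is standard that this is equivalent to $\lambda(H)>0$ \cite[Ch.~6]{BP}. Strong connectivity refers to the followers, and means that $H$ is irreducible. A $1\times1$ matrix is regarded as irreducible.

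\subsection{Some useful lemmas}

The first lemma is a standard consequence of Perron--Frobenius theory \cite{BP}. Related diagonal weightings for MAS are discussed in \cite{ZLQL}.

\begin{lemma}\label{perron}
Let $M$ be a real square matrix with nonpositive off-diagonal entries.

(i) $\lambda(M)$ is an eigenvalue of $M$. If ${\bf v}>0$ and $M{\bf v}\ge c{\bf v}$, then $\lambda(M)\ge c$.

(ii) If $M$ is irreducible, there are ${\bf v}>0$ and $P=\diag(p_i)$ with $\min_ip_i=1$ such that $M{\bf v}=\lambda(M){\bf v}$ and
${\bf x}^TPM{\bf x}\ge\lambda(M){\bf x}^TP{\bf x}$ for all ${\bf x}$. Equality holds only for multiples of ${\bf v}$.
\end{lemma}
\pf Part (i) follows from the Perron--Frobenius theorem and from Gershgorin's theorem applied to $\diag({\bf v})^{-1}M\diag({\bf v})$. For (ii), let ${\bf u},{\bf v}$ be positive left and right eigenvectors for $\lambda(M)$, scaled so that $p_i=u_i/v_i$ has minimum 1. The matrix $\diag({\bf u})(M-\lambda(M)I)\diag({\bf v})$ has zero row and column sums. Hence
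$${\bf x}^TP(M-\lambda(M)I){\bf x}=\frac12\sum_{i\ne j}|M_{ij}|u_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2.\qquad\blacksquare$$

\begin{lemma}\label{compact}\cite[\S\S7--8]{Fil}
Let $F(x,\gamma)$, $\gamma\in[0,1]$, be jointly upper semicontinuous, with nonempty compact convex values and at most linear growth in $x$, uniformly in $\gamma$. Then solutions of $\dot x\in F(x,\gamma)$ exist and extend to all $t\ge0$. If $x_k$ are solutions for $\gamma_k\to\gamma$ and $x_k(0)$ is bounded, a subsequence converges uniformly on $[0,1]$ to a solution for $\gamma$.
\end{lemma}

Given weights $r_j>0$, let $\Lambda_c=\diag(c^{r_j})$ for $c>0$. A function $V$ is {\em homogeneous of degree $q$} if $V(\Lambda_cx)=c^qV(x)$. An inclusion $\dot x\in F(x)$ is called {\em homogeneous} here if it is as in Lemma \ref{compact} and $F(\Lambda_cx)=c^{-1}\Lambda_cF(x)$. In that case $\Lambda_cx(t/c)$ is a solution whenever $x(t)$ is. An inclusion is {\em finite-time stable} if the origin is Lyapunov stable and every solution reaches it in a finite time.

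\begin{lemma}\label{finite}
Consider a homogeneous inclusion. Let $V$ be continuous, positive definite, homogeneous of degree $q>0$ and nonincreasing along solutions. If $V(x(1))<V(x(0))$ for every solution with $x(0)\ne0$, then the inclusion is finite-time stable, with settling time at most a constant times $V(x(0))^{1/q}$.
\end{lemma}
\pf By Lemma \ref{compact}, there is $c\in(0,1)$ such that $V(x(1))\le c^q$ whenever $V(x(0))=1$. By scaling, $V^{1/q}$ falls from any value $s$ to at most $cs$ within time $s$. Summing these times gives the bound $V(x(0))^{1/q}/(1-c)$. $\blacksquare$

\begin{lemma}\label{converse}\cite{BEPP}
If a homogeneous inclusion is finite-time stable and $q>\max\{1,\max_jr_j\}$, then there is a positive definite $C^1$ function $W$, homogeneous of degree $q$, with $\max_{\zeta\in F(x)}\nabla W(x)\cdot\zeta<0$ for all $x\ne0$.
\end{lemma}

\section{Motivations}

Theorem 1 of \cite{CDL} assumes strong connectivity. Let ${\bf w}>0$ satisfy ${\bf w}^TL=0$ and $\max_iw_i=1$, and let $G$ be the symmetric part of $\diag({\bf w})H$. The gain condition of that theorem is, for some $\rho\in(0,1)$,
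\begin{align}\label{old}
k_2\ge\frac{\ell}{\rho},\qquad k_1^2\lambda(G)\ge\Big(\frac{8+6\rho}{1-\rho}+3+2\rho\Big)k_2.
\end{align}
The last right-hand side is at least $11(k_2+\ell)$, and it tends to infinity as $k_2\downarrow\ell$. Moreover $\lambda(G)\le\lambda(H)$, since $H{\bf v}=\lambda(H){\bf v}$ gives ${\bf v}^TG{\bf v}=\lambda(H)\sum_iw_iv_i^2\le\lambda(H){\bf v}^T{\bf v}$. Section \ref{examples} shows that this gap can be exponential.

Large gains are undesirable in a differentiator, so one wants to know how much of (\ref{old}) is needed. A designer often knows a spectral bound and not the graph itself, which suggests the following definition.

\begin{definition}{\bf (Admissible gains)}
Let $\lambda_0>0$. Gains are {\em $\lambda_0$-admissible} if the error system is finite-time stable on every graph, of any size, with $\lambda(H)\ge\lambda_0$.
\end{definition}

\section{Gain conditions for the distributed finite-time differentiator}

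\subsection{Problem statement}

The leader has position $f(t)$. Follower $i$ obeys $\ddot x_i=u_i+\delta_i$, with a known input $u_i$ and an unknown disturbance $\delta_i$.

\begin{assumption}\label{rooted}
The graph is fixed and rooted.
\end{assumption}
\begin{assumption}\label{bounded}
The signals $d_i=\ddot f-\delta_i$ are measurable and satisfy $|d_i|\le\ell$, where $\ell>0$.
\end{assumption}

The separate bounds $|\ddot f|\le l$ and $|\delta_i|\le l_1$ of \cite{CDL} imply Assumption \ref{bounded} with $\ell=l+l_1$. The DFD of \cite{CDL} based on relative positions is
\begin{align}\label{dfd}
\dot{\hat p}_i&=\hat q_i-k_1\sg{y_i}^{1/2},\qquad \dot{\hat q}_i\in u_i-k_2\sg{y_i}^0,\nonumber\\
y_i&=\sum_{j\ne i}a_{ij}\big(\hat p_i-\hat p_j-(x_i-x_j)\big)+b_i\big(\hat p_i-(x_i-f)\big).
\end{align}
The errors $e_i=\hat p_i-(x_i-f)$ and $z_i=\hat q_i-(\dot x_i-\dot f)$ satisfy, in the sense of Filippov,
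\begin{align}\label{err}
\dot{\bf e}={\bf z}-k_1\sg{{\bf y}}^{1/2},\qquad \dot{\bf z}\in-k_2\sg{{\bf y}}^0+{\bf d},\qquad {\bf y}=H{\bf e}.
\end{align}
Stability of (\ref{err}) always refers to the inclusion in which ${\bf d}$ ranges over $[-\ell,\ell]^n$. It is homogeneous, with weight 2 for ${\bf e}$ and weight 1 for ${\bf z}$. The main result is as follows.

\begin{theorem}\label{main}
Under Assumption \ref{bounded}, gains $k_1,k_2>0$ of the DFD (\ref{dfd}) are $\lambda_0$-admissible if and only if
\begin{align}\label{new}
k_2>\ell,\qquad k_1^2\lambda_0\ge2(k_2+\ell).
\end{align}
If (\ref{new}) fails, then some strongly connected graph with $\lambda(H)\ge\lambda_0$ carries a solution of (\ref{err}) that does not tend to zero.
\end{theorem}

The two directions are proved in the next two subsections. Write $K=k_2+\ell$ and $\kappa=k_2-\ell$.

\subsection{Sufficiency of the gain condition}

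\begin{lemma}\label{key}
Let $k_2>\ell$, $\alpha,z\in\mathbb R$, $\omega=z-\alpha$ and $\zeta\in-k_2\sg{\alpha}^0+[-\ell,\ell]$. Then
$$\big(2\sg{z}^2-\sg{\alpha}^2\big)\zeta\le2K\omega^2-\kappa\big(|z|-|\omega|\big)^2.$$
\end{lemma}
\pf If $\alpha=0$, this follows from $|\zeta|\le K$. Otherwise assume $\alpha>0$ by symmetry, so that $\zeta=-c$ with $\kappa\le c\le K$. Then
$$2K\omega^2-\big(2\sg{z}^2-\alpha^2\big)\zeta\ge cQ,\qquad Q=2\omega^2+2\sg{z}^2-\alpha^2.$$
For $z\ge0$, $Q=(2z-\alpha)^2=(z+\omega)^2$. For $z<0$, $Q=\alpha^2-4z\alpha\ge\alpha^2=(z-\omega)^2$. In both cases $Q\ge(|z|-|\omega|)^2$. $\blacksquare$

The next theorem allows each agent its own first gain $k_{1i}>0$. Put
$$\alpha_i=k_{1i}\sg{y_i}^{1/2},\qquad\omega_i=z_i-\alpha_i=\dot e_i,\qquad\theta_i=2K/k_{1i}^2,\qquad\Theta=\diag(\theta_i).$$

\begin{theorem}\label{suff}
Under Assumptions \ref{rooted} and \ref{bounded}, let $k_2>\ell$ and $\lambda(H-\Theta)\ge0$. Then the error system is finite-time stable, so $\hat p_i=x_i-f$ and $\hat q_i=\dot x_i-\dot f$ after a finite time $T$. If in addition the graph is strongly connected, $k_{1i}=k_1$ for all $i$, and $\Delta=k_1^2\lambda(H)-2K>0$, then
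\begin{align}\label{time}
T\le6\Big(\frac1\Delta+\frac1\kappa\Big)\Big(\sum_{i=1}^np_i\max\{|z_i(0)|,|\omega_i(0)|\}^3\Big)^{1/3},
\end{align}
where the $p_i$ are given by Lemma \ref{perron} for $H$.
\end{theorem}

\pf In Steps 1--3 the graph is strongly connected, and $P,{\bf v}$ are given by Lemma \ref{perron} for $M=H-\Theta$.

{\bf Step 1: Lyapunov function.} Let
$$V=\sum_{i=1}^np_iU_i,\qquad U_i=\frac23k_{1i}|y_i|^{3/2}-y_iz_i+\frac{2|z_i|^3}{3k_{1i}^2}.$$
This is the form used in \cite{CM,CDL}. The choices made here are the weights $p_i$ and the coefficient of $|z_i|^3$. Young's inequality gives $U_i\ge|z_i|^3/(3k_{1i}^2)$, and $U_i>0$ if $z_i=0\ne y_i$. As $H$ is nonsingular, $V$ is positive definite. It is $C^1$ and homogeneous of degree 3. We have
$$\frac{\partial U_i}{\partial y_i}=-\omega_i,\qquad\frac{\partial U_i}{\partial z_i}=\frac{2\sg{z_i}^2-\sg{\alpha_i}^2}{k_{1i}^2},\qquad\dot{\bf y}=H\boldsymbol\omega.$$
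Lemmas \ref{key} and \ref{perron} therefore give, almost everywhere,
\begin{align}\label{dV}
\dot V\le-\boldsymbol\omega^TPM\boldsymbol\omega-\kappa\sum_{i=1}^n\frac{p_i}{k_{1i}^2}\big(|z_i|-|\omega_i|\big)^2\le0.
\end{align}

{\bf Step 2: Strict decrease.} Suppose that $V$ is a positive constant along a solution on $[0,1]$. Both terms of the bound in (\ref{dV}) are continuous and nonpositive, so they vanish on $[0,1]$. Thus $|z_i|=|\omega_i|$ for all $i$. By Lemma \ref{perron}, also $\boldsymbol\omega=\xi(t){\bf v}$ and $\lambda(M)\xi^2=0$. Hence $M\boldsymbol\omega=0$, that is,
$$\dot y_i=\theta_i\omega_i.$$
If $\xi$ vanished at some time, then ${\bf z}={\bf y}=0$ and $V=0$ at that time. So no $\omega_i$ vanishes. By continuity, each $i$ has either $z_i\equiv\omega_i$ or $z_i\equiv-\omega_i$.

The first case gives $y_i\equiv0$, contrary to $\dot y_i\ne0$. The second gives $\alpha_i=2z_i=-2\omega_i$, so $y_i\dot y_i<0$ and $U_i=k_{1i}|y_i|^{3/2}/4$. Then every $U_i$ strictly decreases, a contradiction. Lemma \ref{finite} now gives finite-time stability.

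{\bf Step 3: Settling time.} For equal gains, $M$ and $H$ have the same eigenvectors and $\lambda(M)=\Delta/k_1^2$. Let $\mu_i=\max\{|z_i|,|\omega_i|\}$ and $c=(1/\Delta+1/\kappa)^{-1}$. Since $\mu_i\le|\omega_i|+\big||z_i|-|\omega_i|\big|$, the Cauchy--Schwarz inequality and (\ref{dV}) give $k_1^2\dot V\le-c\sum_ip_i\mu_i^2$.

If $\alpha_iz_i\le0$, then $k_1^2U_i\le\frac23|\omega_i|^3$. If $\alpha_i,z_i>0$, then $k_1^2U_i=\frac13z_i^3+z_i\omega_i^2-\frac23\omega_i^3$. By symmetry, $k_1^2U_i\le2\mu_i^3$ in all cases. As $p_i\ge1$, the function $X=k_1^2V/2$ satisfies
$$X\le\sum_ip_i\mu_i^3\le\Big(\sum_ip_i\mu_i^2\Big)^{3/2}.$$
Hence $\dot X\le-\frac c2X^{2/3}$, which integrates to (\ref{time}).

{\bf Step 4: Rooted graphs.} Order the strongly connected components so that $H$ is block lower triangular. Each diagonal block of $H$ is irreducible and nonsingular, and the corresponding block of $H-\Theta$ has $\lambda\ge0$. Once the errors of the earlier components vanish, the next component obeys the same error system with its diagonal block in place of $H$. Linear growth bounds its errors until then. By induction, all solutions starting in a bounded set vanish within a common time and are uniformly bounded. Lyapunov stability follows by scaling. $\blacksquare$

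\begin{remark}
Theorem \ref{suff} also allows the gains to be chosen with no global knowledge of a rooted graph. Start with $\varrho_i=0$ for all $i$. In the first round in which $\pi_i=b_i+\sum_ja_{ij}\varrho_j$ is positive, agent $i$ freezes this value, sets $\varrho_i=\pi_i/(2H_{ii})\le1/2$, broadcasts it once, and takes $k_{1i}^2=4K/\pi_i$. All agents finish within $n$ rounds. The $\varrho_j$ never decrease, so $v_i=1-\varrho_i$ finally satisfies $(H{\bf v})_i\ge\pi_i/2=\theta_i\ge\theta_iv_i$. Thus $\lambda(H-\Theta)\ge0$ by Lemma \ref{perron}. These gains can be much larger than those in (\ref{new}).
\end{remark}

\subsection{Necessity of the gain condition}

Equality in Lemma \ref{key} requires $|\omega|=|z|$. This suggests an error with $z_i$ nearly constant and $\omega_i$ close to a square wave. If neighbors have $z_i=1$ and $z_i=-1$ and share the same $\omega\in[-1,1]$, then the sum of their values of $k_1^2y_i$ is $(1-\omega)^2-(1+\omega)^2=-4\omega$. Since this is linear in $\omega$, a long ring can carry such a wave with little distortion. The following theorem turns this idea into an exact solution.

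\begin{theorem}\label{ring}
Let $k_2>\ell>0$ and $k_1,b>0$ satisfy $2\kappa<k_1^2b<2K$. For every sufficiently large even $n$, there is a positive integer $a_n$ with the following property. The directed ring with $a_{i,i-1}=a_n$ (indices modulo $n$) and all $b_i=b$ has $\lambda(H)=b$, and for some continuous $d_i$ with $|d_i|\le\ell$, system (\ref{err}) has a periodic solution with $|z_i(t)|\ge1/2$ for all $i$ and $t$.
\end{theorem}

\pf Since $H{\bf 1}=b{\bf 1}$, Lemma \ref{perron} gives $\lambda(H)=b$. Put $\beta=k_1^2b/2\in(\kappa,K)$, and fix $\eta>0$ such that
\begin{align}\label{eta}
\kappa\le\beta(1-2\eta),\qquad\beta(1+3\eta)\le K.
\end{align}
Primes denote derivatives with respect to a phase variable $\sigma$.

{\bf Step 1: Two profiles.} Choose a smooth 1-periodic function $\varphi$ with values in $[0,1]$ and mean $\bar\varphi\le\eta/(1+\eta)$, equal to 1 on $[-\sigma_0,\sigma_0]$ for some $\sigma_0\in(0,1/2)$. Define $R$ by $R(0)=0$ and $R'=(\bar\varphi-\varphi)/(1-\bar\varphi)$. Then
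$$R(\sigma+1)=R(\sigma),\qquad-1\le R'\le\eta,\qquad R(\sigma)=-\sigma\ \text{ for }|\sigma|\le\sigma_0.$$
Next choose a smooth $\chi:\mathbb R\to[0,1]$ with $0\le\chi'\le\eta$, equal to 0 near $-\infty$ and to 1 on $[\ln\sigma_0,\infty)$. Set $\Phi(0)=0$ and $\Phi(\sigma)={\rm sgn}(\sigma)\chi(\ln|\sigma|)$ for $0<|\sigma|\le1/2$. Extend it by $\Phi(\sigma+1)=-\Phi(\sigma)$. Then $\Phi$ is smooth and $|\Phi|\le1$. Consider
$$\Xi=-\Phi+\big(R(1-\Phi)\big)'=-\Phi+R'(1-\Phi)-R\Phi'.$$
Within distance $\sigma_0$ of an integer, $R'=-1$ and $|R\Phi'|\le\eta$, so $|\Xi+1|\le\eta$. Elsewhere $\Phi$ is locally constant, and either $\Phi=1$ and $\Xi=-1$, or $\Phi=-1$ and $\Xi=1+2R'$. Therefore
\begin{align}\label{Xi}
|\Xi|\le1+2\eta\ \text{ everywhere},\qquad|\Xi+1|\le\eta\ \text{ where }\Phi>-1.
\end{align}

{\bf Step 2: The limiting wave.} For small $\varepsilon>0$, let
$$r=1+\varepsilon\beta R>0,\qquad A=r(1+\Phi)\ge0,\qquad Y=A^2=r^2(1+\Phi^2)+2r^2\Phi.$$
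Let $E$ be the unique 2-periodic solution of
\begin{align}\label{E}
E'=\varepsilon(\beta E-r^2\Phi).
\end{align}
By uniqueness, $E(\sigma+1)=-E(\sigma)$. Thus $2\|E\|_\infty\le\|E'\|_\infty$, and (\ref{E}) gives $\|E\|_\infty=O(\varepsilon)$. Define
$$Z=E'/\varepsilon+A=1+\beta E+\varepsilon\beta R(1-r\Phi).$$
Uniformly in $\sigma$, we have $Z=1+O(\varepsilon)$ and
$$Z'/\varepsilon=\beta(\beta E-r^2\Phi)+\beta\big(R(1-r\Phi)\big)'=\beta\Xi+O(\varepsilon).$$
From now on, fix $\varepsilon$ so small that
\begin{align}\label{close}
\|Z-1\|_\infty<1/2,\qquad\|Z'/\varepsilon-\beta\Xi\|_\infty<\beta\eta.
\end{align}
Write $Y=\sum_k\hat Y_k\exp(\mathrm i\pi k\sigma)$. The term $r^2(1+\Phi^2)$ contains only even modes, and $2r^2\Phi$ only odd modes. So (\ref{E}) says that $\hat E_k=\hat Y_k/(2\beta-2\pi\mathrm ik/\varepsilon)$ for odd $k$, and $\hat E_k=0$ for even $k$.

{\bf Step 3: A finite ring.} For even $n$, let $a_n$ be the least integer not below $n/(\varepsilon k_1^2)$. Put $c_n=k_1^2a_n$ and $\tau=1+2/n$, so that $c_n/n\to1/\varepsilon$. Consider the equation
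\begin{align}\label{En}
2\beta E_n(\sigma)+c_n\big(E_n(\sigma)+E_n(\sigma+\tau)\big)=Y(\sigma).
\end{align}
Its Fourier multipliers are $m_{n,k}=2\beta+c_n\big(1+(-1)^k\exp(2\pi\mathrm ik/n)\big)$, and ${\rm Re}\,m_{n,k}\ge2\beta$. Hence it has a real smooth 2-periodic solution $E_n$, with coefficients $\hat Y_k/m_{n,k}$.

As $n\to\infty$, we have $m_{n,k}\to2\beta-2\pi\mathrm ik/\varepsilon$ for each odd $k$, and $|m_{n,k}|\to\infty$ for each even $k$. Since $\sum_k(1+k^2)|\hat Y_k|<\infty$, dominated convergence gives $E_n\to E$ in $C^2$. Consequently, for all large even $n$, the function $Z_n=E_n'/\varepsilon+A$ also satisfies (\ref{close}). By (\ref{eta}) and (\ref{Xi}), $J=Z_n'/\varepsilon$ then satisfies
\begin{align}\label{J}
|J|\le K\ \text{ everywhere},\qquad J\le-\kappa\ \text{ where }A>0.
\end{align}

{\bf Step 4: The solution.} Put $\vartheta_i=t/\varepsilon-i\tau$ and
$$e_i(t)=(-1)^iE_n(\vartheta_i),\qquad z_i(t)=(-1)^iZ_n(\vartheta_i).$$
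These formulas are consistent modulo $n$, because $n$ and $n\tau=n+2$ are even. By (\ref{En}),
$$k_1^2y_i=2\beta e_i+c_n(e_i-e_{i-1})=(-1)^iA(\vartheta_i)^2.$$
Thus $k_1\sg{y_i}^{1/2}=(-1)^iA(\vartheta_i)$, and the first equation of (\ref{err}) holds by the definition of $Z_n$.

For the second, let $S$ be $-J/\kappa$ clipped to $[-1,1]$, and let $D=J+k_2S$. Where $|J|\le\kappa$, we have $|D|=\ell|J|/\kappa\le\ell$. Where $\kappa\le|J|\le K$, we have $|D|=\big||J|-k_2\big|\le\ell$. By (\ref{J}), $S=1$ where $A>0$, so $(-1)^iS(\vartheta_i)\in\sg{y_i}^0$ at all times. With $d_i=(-1)^iD(\vartheta_i)$ we obtain
$$\dot z_i=(-1)^iJ(\vartheta_i)=-k_2(-1)^iS(\vartheta_i)+d_i\in-k_2\sg{y_i}^0+d_i.$$
The solution has period $2\varepsilon$, and $|z_i|\ge1/2$ by (\ref{close}) for $Z_n$. $\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{main}: }If (\ref{new}) holds and $\lambda(H)\ge\lambda_0$, then $\lambda(H-\Theta)=\lambda(H)-2K/k_1^2\ge0$, and Theorem \ref{suff} applies.

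If $k_2\le\ell$, take $n=1$, $b_1=\lambda_0$ and $d_1=k_2$. Then $(e_1,z_1)=(1,k_1\sqrt{\lambda_0})$ is an equilibrium. If $k_2>\ell$ and $k_1^2\lambda_0<2K$, choose $b\ge\lambda_0$ with $2\kappa<k_1^2b<2K$ and apply Theorem \ref{ring}. $\blacksquare$

\begin{remark}
By homogeneity, the rings carry periodic errors of arbitrarily small and arbitrarily large amplitude, so convergence fails even locally. They have ${\bf w}={\bf 1}$ and $\lambda(G)=b$. Hence the constant 2 cannot be lowered in a condition stated with $\lambda(G)$ either.
\end{remark}

\begin{remark}\label{scope}
The necessity in Theorem \ref{main} concerns the whole class of graphs, and a particular graph may allow smaller gains. It also concerns Assumption \ref{bounded}. Under the separate bounds of \cite{CDL} with $k_2>l+l_1$, apply Theorem \ref{ring} with $\ell=l_1$, $f\equiv0$ and $\delta_i=-d_i$. This places the threshold of $k_1^2\lambda_0$ between $2(k_2+l_1)$ and $2(k_2+l+l_1)$, which differ by a factor less than 2. The absolute-position differentiator of \cite[Theorem 2]{CDL} has the error system (\ref{err}) with all $d_i=-\ddot f$. For it, (\ref{new}) with $\ell=l$ is sufficient, and necessity is not claimed.
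\end{remark}

\subsection{Extension to arbitrary order}

Let $m\ge1$ and $x_i^{(m+1)}=u_i+\delta_i$, and suppose that $d_i=f^{(m+1)}-\delta_i$ satisfies $|d_i|\le\ell$. Form $y_i$ as in (\ref{dfd}) with $\hat p_i=\hat p_{i,0}$. With $h_0=1$ and a coupling gain $g>0$, the differentiator of \cite{CDLY} can be written as
$$\dot{\hat p}_{i,j}=\hat p_{i,j+1}-h_j\sg{gy_i}^{\frac{m-j}{m+1}}\quad(0\le j<m),\qquad\dot{\hat p}_{i,m}\in u_i-h_m\sg{y_i}^0.$$
The errors $z_{i,j}=\hat p_{i,j}-(x_i-f)^{(j)}$, stacked over $i$, satisfy
\begin{align}\label{errm}
\dot{\bf z}_j={\bf z}_{j+1}-h_j\sg{gH{\bf z}_0}^{\frac{m-j}{m+1}}\quad(0\le j<m),\qquad\dot{\bf z}_m\in-h_m\sg{H{\bf z}_0}^0+[-\ell,\ell]^n.
\end{align}
This inclusion is homogeneous, with weight $m+1-j$ for ${\bf z}_j$. For $\alpha\in\mathbb R$ and $\xi\in\mathbb R^m$, let $F(\alpha,\xi)$ be the set of all $\zeta\in\mathbb R^m$ with
$$\zeta_j=\xi_{j+1}-h_j\sg{\alpha}^{\frac{m-j}{m}}\quad(1\le j<m),\qquad\zeta_m\in-h_m\sg{\alpha}^0+[-\ell,\ell].$$

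\begin{assumption}\label{central}
The gains $h_1,\dots,h_m$ are positive, $h_m>\ell$, and $\dot\xi\in F(\xi_1,\xi)$ is finite-time stable.
\end{assumption}

This inclusion is the error system of the centralized differentiator of order $m-1$, so such gains exist for every $m$ \cite{Levant03}. Keeping centralized gains and enlarging one further gain was proposed for undirected graphs in \cite{AGUH}.

\begin{theorem}\label{high}
Under Assumption \ref{central}, there is $\theta^*\in(0,\infty)$, depending only on $m,\ell,h_1,\dots,h_m$, such that the gains of (\ref{errm}) are $\lambda_0$-admissible if $g\lambda_0>\theta^*$ and are not if $g\lambda_0<\theta^*$. For $m=1$, $\theta^*=2(h_1+\ell)$.
\end{theorem}

\pf System (\ref{errm}) depends on $g$ and $H$ only through $gH$, which is again a pinned Laplacian. Let $\mathcal S$ be the set of $\theta>0$ such that (\ref{errm}) is finite-time stable whenever $\lambda(gH)\ge\theta$. The gains are $\lambda_0$-admissible exactly when $g\lambda_0\in\mathcal S$, and $\mathcal S$ contains every number larger than one of its elements. It remains to show that $\theta^*=\inf\mathcal S$ is finite and positive. Its value for $m=1$ is given by Theorem \ref{main} with $g=k_1^2$ and $h_1=k_2$.

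{\bf Step 1: $\theta^*<\infty$.} We use the homogeneous domination argument, as in \cite{CM}. Take $W(\xi)$ of degree $2m+1$ from Lemma \ref{converse}. For a scalar $\nu$ of weight $m+1$, put $\alpha=\sg{\nu}^{m/(m+1)}$, $\omega=\xi_1-\alpha$ and
$$U(\nu,\xi)=\frac{m+1}{2m+1}|\nu|^{\frac{2m+1}{m+1}}-\nu\xi_1+\frac{m}{2m+1}|\xi_1|^{\frac{2m+1}{m}}+W(\xi).$$
By Young's inequality, the first three terms have a nonnegative sum, which vanishes only for $\omega=0$. So $U$ is positive definite. It is $C^1$ and homogeneous of degree $2m+1$, and $\partial U/\partial\nu=-\omega$.

The function $\Psi(\nu,\xi)=\max_{\zeta\in F(\alpha,\xi)}\nabla_\xi U\cdot\zeta$ is upper semicontinuous and homogeneous of degree $2m$. Where $\omega=0$, we have $\nabla_\xi U=\nabla W$ and $\alpha=\xi_1$, so $\Psi<0$ there except at the origin. The open sets $\{\Psi<\theta\omega^2\}$, $\theta>0$, therefore form an increasing cover of the compact set $\{U=1\}$. By compactness and homogeneity, there is one $\theta$ for which $\Psi<\theta\omega^2$ at every point other than the origin. This $\theta$ does not involve the graph.

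Let $H$ be irreducible with $g\lambda(H)\ge\theta$, and take $P$ from Lemma \ref{perron}. For $V=\sum_ip_iU(gy_i,z_{i,1},\dots,z_{i,m})$, we get
$$\dot V\le-g\,\boldsymbol\omega^TPH\boldsymbol\omega+\sum_ip_i\Psi_i\le\sum_ip_i(\Psi_i-\theta\omega_i^2),$$
where the index $i$ denotes evaluation at agent $i$. The last sum is negative away from the origin, so Lemma \ref{finite} applies. Reducible $H$ are handled as in Step 4 of Theorem \ref{suff}. Hence $\theta\in\mathcal S$.

{\bf Step 2: $\theta^*>0$.} Take $n=1$ and $\gamma=gb_1$, and write the sign term as $\sg{z_0}^0$. Restrict the disturbance $d$, and define a homogeneous function $C$ of positive degree, as follows:
\begin{align*}
m\text{ even}:&\quad d=0,&&C=-\frac12\sum_{j=0}^m(-1)^jz_jz_{m-j};\\
m\text{ odd}:&\quad d\in\ell\sg{z_1}^0,&&C=h_m|z_0|+\frac12\sum_{j=1}^m(-1)^{j-1}z_jz_{m+1-j}.
\end{align*}
The resulting homogeneous inclusions satisfy Lemma \ref{compact} for $\gamma\in[0,1]$.

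At $\gamma=0$, we have $\dot z_j=z_{j+1}$ for $j<m$, and the derivatives of the sums telescope. Almost everywhere, $\dot C=h_m|z_0|$ for even $m$ and $\dot C=\ell|z_1|$ for odd $m$. If $z_0\equiv0$ on $[0,1]$, the whole solution vanishes there. If $z_1\equiv0$, then $z_1=\dots=z_m=0$, and $\dot z_m=0$ forces $z_0=0$ because $h_m>\ell$. Thus $C(z(1))>C(z(0))$ whenever $z(0)\ne0$.

Let $N(z)=\sum_j|z_j|^{1/(m+1-j)}$. By Lemma \ref{compact}, for some $\gamma>0$ the same strict inequality holds for all solutions with $N(z(0))=1$. For this $\gamma$, start at $z(0)=(1,0,\dots,0,-1)$, where $C>0$. Set $t_0=0$ and $t_{k+1}=t_k+N(z(t_k))$. By scaling, $C(z(t_k))$ increases with $k$. So $N(z(t_k))$ is bounded away from zero, $t_k\to\infty$, and the solution does not tend to zero. Hence $\theta^*\ge\gamma>0$. $\blacksquare$

\section{Gain condition for the distributed finite-time consensus controller}

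As in \cite[Section V]{CDL}, let the outputs of the followers and the leader satisfy $\dot s_i=\phi_i+\psi_iu_i$ and $\dot s_0=\phi_0$, with $\psi_i>0$ known and $\phi_i,\phi_0$ unknown. The continuous controller proposed there is
\begin{align}\label{ctrl}
u_i=\frac{v_i-k_1\sg{y_i}^{1/2}}{\psi_i},\qquad\dot v_i\in-k_2\sg{y_i}^0,\qquad y_i=\sum_{j\ne i}a_{ij}(s_i-s_j)+b_i(s_i-s_0).
\end{align}

\begin{assumption}\label{lip}
The agents' trajectories exist for all $t\ge0$, and along them each $\phi_i-\phi_0$ is Lipschitz in $t$ with constant $\ell>0$.
\end{assumption}

\begin{corollary}
Controller (\ref{ctrl}) with $k_1,k_2>0$ achieves $s_i=s_0$ after a finite time, for all initial states, all agents satisfying Assumption \ref{lip} and all graphs with $\lambda(H)\ge\lambda_0$, if and only if (\ref{new}) holds.
\end{corollary}
\pf The variables $e_i=s_i-s_0$ and $z_i=v_i+\phi_i-\phi_0$ satisfy (\ref{err}) with $d_i=\frac{d}{dt}(\phi_i-\phi_0)$, which gives sufficiency. Conversely, the solutions used to prove necessity in Theorem \ref{main} are constant or periodic with ${\bf e}\not\equiv0$. They are realized by $s_0=\phi_0=0$, $\psi_i=1$ and $\phi_i(t)=\int_0^td_i$. $\blacksquare$

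\section{Numerical examples}\label{examples}

Both examples are computed from the theorems, with $\ell=1$ and $k_2=1.1$.

\subsection{An exponential reduction of the gain}

Consider a chain of $n\ge2$ followers with $a_{i+1,i}=2$, $a_{i,i+1}=1$, $b_1=2$ and all other weights zero. It is strongly connected, and $w_i=2^{1-i}$. Hence $\lambda(G)\le G_{nn}=2^{2-n}$. Condition (\ref{old}) forces $\rho\ge10/11$ and then $k_1^2\ge42\cdot2^n$. For $n=30$, this means $k_1>2\times10^5$.

On the other hand, $v_i=2^{i/2}$ satisfies $H{\bf v}\ge(3-2\sqrt2){\bf v}$, so $\lambda(H)\ge3-2\sqrt2$. Since $25(3-2\sqrt2)>4.2$, Theorem \ref{main} shows that $k_1=5$ works for every $n$.

\subsection{Failure of the standard centralized tuning}

Take Levant's gain $k_1=1.5$, and let every follower measure the leader with $b_i=1$. Without links between followers, every agent converges, since $k_1^2=2.25>2.1=k_2+\ell$ \cite{SH17}. However, $0.2<k_1^2<4.2$, so Theorem \ref{ring} gives a ring with a periodic error.

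Replace each vertex of that ring by $a_n$ copies, each listening with weight 1 to all copies of the preceding vertex. Giving each copy the trajectory of its vertex yields a periodic error on the new graph. Thus adding links of unit weight can destroy convergence. By Theorem \ref{main}, no choice of links can do so once $k_1\ge\sqrt{4.2}\approx2.05$.

\section{Conclusion}

When the unknown relative accelerations are bounded by $\ell>0$ and otherwise arbitrary, the DFD converges on all fixed directed graphs with $\lambda(H)\ge\lambda_0$ exactly when $k_2>\ell$ and $k_1^2\lambda_0\ge2(k_2+\ell)$. The same condition is exact for the associated consensus controller. At every order, given a convergent centralized tuning, the threshold of the coupling gain is $\theta^*/\lambda_0$. This paper does not determine $\theta^*$ for $m\ge2$, the exact threshold over undirected graphs, or the exact thresholds for the restricted disturbances of Remark \ref{scope}.

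\end{document}
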